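# Approximating the Global Stackelberg Equilibrium of Resource Planning and Request Scheduling in Mobile Edge Computing Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiang, Elias, Martignon, Di Nitto and Niyato model edge network planning as a Stackelberg game. An operator chooses capacities, routes and prices, and users split their requests over M/M/1 servers and links. Their algorithm is guaranteed to converge only to a local Stackelberg equilibrium. In this paper, we compute an operator strategy whose equilibrium profit is within an additive ε of the global optimum, without relaxing any capacity, budget or price constraint. For integer data and positive latency weights, the running time is $2^{O(\kappa^3)}(N/\varepsilon)^{O(\kappa)}$. Here $N$ bounds the network size and the numerical data, and κ is the number of aggregated requests plus the number of independent cycles. The algorithm is thus pseudo-polynomial for fixed κ. Under the Exponential Time Hypothesis, no $f(\kappa)N^{o(\kappa)}$ algorithm can even determine the sign of the optimal profit. This holds with a single request, and also on stars.**

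***Index Terms*—Edge computing, network planning, Stackelberg game, global optimization, parameterized complexity.**

## I. Introduction

The operator of a Mobile Edge Computing (MEC) network decides where to install capacity, how to route requests and what to charge. Its profit depends on the reaction of the users, who weigh prices against queueing delays.

Xiang et al. [1] formulate this interaction as a Stackelberg game. They show that the followers have a Generalized Nash Equilibrium (GNE) and that a global Stackelberg Equilibrium (SE) exists. Their algorithmic guarantee [1, Lemma 5] is that an alternating method converges to a *local* SE when the followers respond sequentially. Each iteration solves a mixed-integer program, and the distance from the global optimum is not bounded. In fact, the method can lose money on a profitable two-node network (Section VIII).

In this paper, we give a global guarantee for the same game and determine its computational cost. Let κ be the number of aggregated requests plus the cyclomatic number of the network. Let $N$ bound the network size and the integer data. Our contributions are the following:

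- We compute a feasible leader strategy that earns at least the global SE profit minus ε at *every exact* follower equilibrium. On any topology, this takes time $2^{O(\kappa^3)}(N/\varepsilon)^{O(\kappa)}$ (Theorem 1). The followers may update in parallel, provided that they damp their best responses.
- We prove that at every follower equilibrium, every server and link has spare capacity at least $2^{-O(\kappa^2)}N^{-3}$ (Corollary 3.1). Hence the algorithm needs neither an assumed stability margin nor extra capacity.
- We prove that the exponent of $N$ is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). Neither term of κ can be dropped. Unless P = NP, the time cannot be polynomial in the bit length, even for κ = 2 (Theorem 2).

Section II reviews related work, and Section III outlines the method. Sections IV and V define the model and the game, which Section VI analyzes. Section VII gives the algorithms and the lower bound. Section VIII presents an example, and Section IX concludes.

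## II. Related Work

Global methods for related games are mostly based on integer programming. Nisha et al. [2] solve a bilevel model of edge pricing and node activation through an exact mixed-integer reformulation. Dan and Marcotte [3] and Dan et al. [4] use approximate mixed-integer models for location and pricing with queues. NP-hardness is known for related design problems with equilibrium constraints [5], [6].

Approximation schemes exist for structured networks. Bhaskar et al. [7] give one for budgeted capacity improvement in series-parallel routing games. Bienstock and Muñoz [8] treat mixed-integer polynomial programs of bounded treewidth, with a tolerance on feasibility. Such a tolerance does not suffice here, because an arbitrarily small overload may leave the followers with no finite-cost response.

We use several known ideas. The potential function comes from [1] and is of Beckmann type [9]. Discretization followed by dynamic programming on a tree appears in [8], [10]. Pruning leaves and suppressing degree-two nodes is a standard treatment of graphs with few cycles. Lemma 4 adapts the usual analysis of parallel and block descent [11], [12]. Encoding bins as parallel routes is familiar from unsplittable flow [13]. Our ETH bound rests on the Bin Packing theorem of Bringmann et al. [14].

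To our knowledge, no earlier work gives a global approximation scheme with exact feasibility for this game, or a matching lower bound. The main new ingredients are the stability margin of Lemma 3 and the reduction for stars in Theorem 2.

## III. Approach Overview

We search for the most profitable approximate follower equilibrium on a grid. Two difficulties arise. First, routes couple distant nodes. We show that, apart from conditions between neighbors in a forest, this coupling passes through only $O(\kappa)$ numbers.

Second, delays are singular at saturation, so the grid must be finer than the spare capacity of an unknown optimal solution. Even a margin of $N^{-O(\kappa)}$ would give only a running time of $N^{O(\kappa^2)}$. By studying the vertices of a dual linear program, we obtain a margin in which the exponent of $N$ is an absolute constant.

## IV. System Model

### A. Network and Parameters

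The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ without loops or repeated links. Its underlying simple undirected graph is connected and has cyclomatic number $c$, the number of edges minus the number of nodes plus one. There are $K\ge1$ requests, and request $k$ enters at node $s^k$ with rate $\lambda^k$. We set $\kappa=K+c$.

The rates, bandwidths $B_e$, capacity levels $L_a$ and latency weights $w_p,w_l$ are positive integers. The budget $P$, cost factors $\theta_v,\phi_e$ and price bounds $\boldsymbol p^{\mathsf L}\preceq\boldsymbol p^{\mathsf U}$ are nonnegative integers. Rational data reduce to this case by a change of units. Let $N$ be $|\mathcal V|+2|\mathcal E|+K$ plus the largest number in the data. In particular, $\Lambda:=\sum_k\lambda^k\le N^2$.

For notational convenience, we add every missing reverse link with bandwidth 1 and cost 0, and forbid routes to use it.

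### B. Planning and Routing

A *plan* Π consists of:

- capacities $D_v\in\{0\}\cup\{L_a\}_a$ with $\sum_vD_v\le P$;
- a set $J$ of *offers* $j=(k,v)$, such that $v$ occurs in some offer exactly when $D_v>0$;
- a simple route from $s^k$ to $v$ for each offer $(k,v)$.

These are the variables $\boldsymbol\delta$, $b^{kv}$ and $\boldsymbol\gamma$ of [1]. Request $k$ may use only its own offers, which form the set $J_k$.

### C. Loads and Stability

The *resources* are the links and the open nodes, so there are at most $N$ of them. A link $e$ has capacity $C_e=B_e$ and weight $w_e=w_l$. An open node $v$ has $C_v=D_v$, $w_v=w_p$ and $\phi_v=0$. We write $r\in j$ if $r$ is the destination of offer $j$ or a link on its route.

A *profile* is a vector $\boldsymbol x\ge0$ with $\sum_{j\in J_k}x_j=\lambda^k$ for all $k$. Thus $x_{(k,v)}$ is $q^{kv}\lambda^k$ in [1]. The *load* of $r$ is $y_r=\sum_{j\ni r}x_j$, and its *slack* is $C_r-y_r$. A profile is *stable* if all slacks are positive, that is, if all M/M/1 delays are finite. A plan is *feasible* if it has a stable profile.

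## V. Stackelberg Game Formulation

### A. Leader Problem

The leader selects a feasible plan and prices $\boldsymbol p=(p_j)_{j\in J}$ within the bounds. Its profit is

$$U_{\mathsf{OP}}(\Pi,\boldsymbol p,\boldsymbol x)=\boldsymbol p\cdot\boldsymbol x-\sum_v\theta_vD_v-\sum_r\phi_ry_r.\tag{1}$$

### B. Follower Game

Follower $k$ controls $(x_j)_{j\in J_k}$ and minimizes

$$U^k=\sum_{j\in J_k}p_jx_j+\sum_{r\in\bigcup_{j\in J_k}j}\frac{w_r}{C_r-y_r}.\tag{2}$$

A GNE is a stable profile from which no follower gains by a unilateral move to another stable profile. A global SE maximizes (1) over all leader strategies and their GNEs. This is problem $(\mathcal{BP})$ of [1], and we denote its value by OPT.

## VI. Game Analysis

### A. The Follower Game

Define

$$\Phi(\boldsymbol x)=\boldsymbol p\cdot\boldsymbol x+\sum_r\frac{w_r}{C_r-y_r},\qquad g_r(y)=\frac{w_r}{(C_r-y)^2},$$

and the marginal costs $m_j(\boldsymbol x)=\partial\Phi/\partial x_j=p_j+\sum_{r\in j}g_r(y_r)$.

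The analysis in [1] appeals to uniqueness of the follower equilibrium, which can fail. If two followers use the same two servers through a common hub at equal prices, they can exchange traffic without changing any load. We therefore prove the basic facts without uniqueness.

**Lemma 1.** *For any leader strategy, GNEs exist and are exactly the minimizers of Φ over stable profiles. Equivalently, they are the stable profiles satisfying*

$$j\in J_k,\ x_j>0\ \Longrightarrow\ m_j=\min_{j'\in J_k}m_{j'}.\tag{3}$$

*They all give the same profit, denoted $U(\Pi,\boldsymbol p)$. The set of leader strategies paired with their GNEs is compact. Hence a global SE exists whenever a feasible plan exists.*

*Proof.* A unilateral move of follower $k$ changes $U^k$ and the convex function Φ by the same amount. The stable profiles form a convex set that is relatively open in a product of simplices. So (3) is the first-order condition both for the individual problems and for minimizing Φ.

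On $\{\Phi\le\Gamma\}$, every slack is at least $1/\Gamma$. This set is therefore compact, and a minimizer exists. The delay term of Φ is strictly convex in the loads, so all minimizers have the same loads. They then have the same revenue $\boldsymbol p\cdot\boldsymbol x$, and hence the same profit.

For a fixed plan, let Γ be the potential of some stable profile at the highest prices. Then all GNEs at all prices have slacks at least $1/\Gamma$. Condition (3) is closed on this compact set, and there are finitely many plans. ∎

### B. Structure of the Routes

Repeatedly delete non-ingress leaves of the underlying graph, and call what remains the *core*. Let $X$ consist of the ingress nodes and the nodes of core degree at least three. All other core nodes have core degree two. Hence every component of $\mathcal G-X$ is a tree joined to $X$ by one or two edges, which we call its *gates*.

A *segment* is either a link between two nodes of $X$, or the directed path that enters a two-gate component through one gate and leaves through the other. Distinct segments share no link. For $v\notin X$ and a gate $i$ of its component, the *tail* $Q_i(v)$ is the path that enters through gate $i$ and continues inside the component to $v$. For $v\in X$, the tail is empty.

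**Lemma 2.** *There are at most $6\kappa$ segments. Every route is a sequence of distinct segments, called its head, followed by a tail.*

*Proof.* A one-node core has no segments. Otherwise, the core has at most $K$ leaves and satisfies $\sum_v(\deg v-2)=2c-2$. So at most $K+2c$ nodes have core degree at least three, and $|X|\le2K+2c$. Suppressing the other core nodes gives a multigraph with $|X|-1+c\le3\kappa$ edges, each of which yields two segments.

For the second claim, cut the route at its visits to $X$. A simple route cannot leave a component through the gate by which it entered. ∎

### C. Stability Margin

Put $d=7\kappa$ and $F=(5^{d+1}d)^d=2^{O(\kappa^2)}$.

**Lemma 3.** *Every feasible plan has a profile in which all slacks are at least $1/(NF)$.*

*Proof.* Links that belong to no segment and no tail carry no traffic, and we ignore them. Let $\sigma^*>0$ be the largest achievable minimum slack. By linear programming duality,

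$$\sigma^*=\min\Big\{\sum_rC_r\pi_r-\sum_k\lambda^ku_k:\ (\boldsymbol\pi,\boldsymbol u)\in\mathcal C,\ \sum_r\pi_r=1\Big\},$$

where the cone $\mathcal C$ is defined by $\boldsymbol\pi,\boldsymbol u\ge0$ and $u_k\le\sum_{r\in j}\pi_r$ for all $j\in J_k$.

The feasible region is a polytope. Take an optimal vertex $(\boldsymbol\pi,\boldsymbol u)$. The inequalities of $\mathcal C$ that are tight there, read as equations, define a line $\mathcal L$ through the origin. If $\boldsymbol u=0$, then $\sigma^*\ge1$, so assume $\boldsymbol u\ne0$.

We will show that some positive multiple of $(\boldsymbol\pi,\boldsymbol u)$ is integral and has all $\pi_r\le F$. Then $\sigma^*$ is a positive integer divided by an integer of size at most $NF$, which proves the lemma.

*Step 1: change of coordinates.* Regard $\boldsymbol\pi$ as lengths, and represent the server at an open node $v$ by a link to a new leaf $\hat v$. Let $\ell_S$ be the length of segment $S$. The vector $\boldsymbol\xi=(\boldsymbol u,\boldsymbol\ell)$ is nonzero and has at most $d$ coordinates. Let Ω be the set of numbers $\boldsymbol a\cdot\boldsymbol\xi$, where $\boldsymbol a$ has entries in $\{0,\pm1\}$. Then $\Omega=-\Omega$ and $|\Omega+\Omega|\le5^d$.

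In a two-gate component, call the path $v_1,v_2,\dots$ from gate 1 to gate 2 the *spine*. Let $\alpha_i$ and $\beta_i$ be the lengths of $Q_1(v_i)$ and $Q_2(v_i)$. Every node outside $X$ and the spines, including each $\hat v$, hangs in a tree below a *root* that lies in $X$ or on a spine. Let $\rho_v$ be its distance from that root.

The passage to $(\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\rho)$ is linear and invertible, and each $\pi_r$ is a coordinate or a difference of two coordinates. Apart from sign constraints on entries of $\boldsymbol\xi$, the inequalities of $\mathcal C$ become:

- **(a)** $0\le\alpha_1\le\alpha_2\le\dots\le\ell_S$ and $\ell_{S'}\ge\beta_1\ge\beta_2\ge\dots\ge0$, for each spine and its two segments $S,S'$.
- **(b)** $\rho_v\ge\rho_{\mathrm{parent}(v)}$, where ρ is read as 0 at a root.
- **(c)** For each offer $(k,v)$, one inequality. It is $\rho_{\hat v}\ge\omega$ if the root of $\hat v$ lies in $X$. It is $\rho_{\hat v}+\alpha_i\ge\omega$ or $\rho_{\hat v}+\beta_i\ge\omega$ if the root is $v_i$. Here $\omega=u_k-\sum_{S\in\mathrm{head}}\ell_S\in\Omega$.

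*Step 2: the graph of tight inequalities.* Form a graph $H$ with a vertex for each coordinate $\alpha_i,\beta_i,\rho_v$, and one *ground* vertex. Give these vertices the values $\alpha_i,\beta_i,-\rho_v$ and $0$, respectively. Each tight inequality in (a)–(c) joins the two such coordinates that it contains, or joins its only such coordinate to the ground.

The values at the ends of an edge differ by an element of Ω. Call an edge *flat* if it comes from (b), from $\alpha_i=\alpha_{i+1}$ or from $\beta_i=\beta_{i+1}$. Flat edges join equal values.

The graph $H$ is connected. Otherwise, add 1 to all values in a component that does not contain the ground. This preserves every tight inequality and gives a second point of $\mathcal L$ with the same nonzero $\boldsymbol\xi$, which is impossible.

*Step 3: short representations.* The ρ-vertices below $v_i$ are adjacent only to each other, to $\alpha_i$ and $\beta_i$, and, by flat edges, to the ground. Say that there is a *switch* at $i$ if some path joins $\alpha_i$ to $\beta_i$ through these ρ-vertices. Such a path has two edges of type (c) and is otherwise flat. Hence $\alpha_i-\beta_i\in\Omega+\Omega$ at every switch.

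Along a spine, α is nondecreasing and β is nonincreasing. Therefore $\alpha_i-\beta_i=\alpha_{i'}-\beta_{i'}$ forces both sequences to be constant between $i$ and $i'$. View each switch as an edge $\alpha_i\beta_i$, and contract the flat edges of the spine. Switches with the same difference become parallel, so at most $5^d$ distinct edges remain. Consequently, if two coordinates of a spine are connected in $H$ without using the ground, their values differ by a sum of at most $2\cdot5^d$ elements of Ω.

Now take a simple path from any vertex to the ground. It meets at most one spine. It has at most one non-flat edge before its first spine coordinate and at most one after its last. If it meets no spine, it has at most one non-flat edge in total. So every coordinate is a sum of at most $2\cdot5^d+2$ elements of Ω. We can thus write

$$(\boldsymbol\xi,\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol\rho)=\mathbf T\boldsymbol\xi,$$

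where $\mathbf T$ is an integer matrix whose first block is the identity and whose entries have absolute value at most $2\cdot5^d+2$.

*Step 4: Cramer's rule.* Substitute $\mathbf T\boldsymbol\xi'$ into the equations of $\mathcal L$. This gives a homogeneous system in at most $d$ unknowns $\boldsymbol\xi'$. Its coefficients are integers of absolute value at most $2(2\cdot5^d+2)+1\le5^{d+1}$, and its solutions are exactly the multiples of $\boldsymbol\xi$.

By Cramer's rule, some positive multiple of $\boldsymbol\xi$ is integral with entries at most $(5^{d+1}d)^{d-1}$. The corresponding $\pi_r$ are integers of size at most $2d(2\cdot5^d+2)(5^{d+1}d)^{d-1}\le F$. ∎

**Corollary 3.1.** *At every GNE of every leader strategy, all slacks are at least $\sigma:=1/(2N^3F)$.*

*Proof.* The profile of Lemma 3 has $\Phi\le N\Lambda+N\cdot N\cdot NF\le1/\sigma$. A GNE minimizes Φ, and each $w_r\ge1$. ∎

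## VII. Algorithms

### A. Followers' Best Response Dynamics

In each round, all followers compute a best response to the current profile *simultaneously*. Each then moves a fraction $1/K$ of the way towards its response.

**Lemma 4.** *Let $\boldsymbol x_0$ be stable and let $\Gamma=\max\{1,\Phi(\boldsymbol x_0)\}$. All iterates are stable, and for $n\ge1$,*

$$\Delta_n:=\Phi(\boldsymbol x_n)-\min\Phi\le32K^2N^4\Gamma^3/n.$$

*Every limit point is a GNE, and the profit converges to $U(\Pi,\boldsymbol p)$.*

*Proof.* The next iterate is the average of the $K$ profiles obtained by unilateral best responses. By convexity, it is stable and Φ does not increase. So all slacks remain at least $1/\Gamma$.

Fix a GNE $\bar{\boldsymbol x}$. Follower $k$ could move a fraction $\tau\le1/(2N\Gamma)$ of the way towards its part of $\bar{\boldsymbol x}$. Loads would change by at most $\tau N$, leaving slacks of at least $1/(2\Gamma)$. The second derivative of Φ in τ is then at most $16N^4\Gamma^3$. A best response does at least as well as this move. Averaging over $k$ and using convexity gives

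$$\Delta_{n+1}\le\Delta_n-\tau\Delta_n/K+8N^4\Gamma^3\tau^2.$$

The choice $\tau=\Delta_n/(16KN^4\Gamma^3)$ is allowed, since $\Delta_n\le\Gamma$. With it, $1/\Delta_n$ grows by at least $1/(32K^2N^4\Gamma^3)$ per round, unless $\Delta_n$ reaches zero. The remaining claims follow from compactness of $\{\Phi\le\Gamma\}$ and Lemma 1. ∎

### B. Computation of a Global Solution

Let $0<\varepsilon\le1$. After decreasing ε by a factor of at most two, we may assume that $1/\varepsilon$ is an integer. Set

$$\eta=\Big(\frac{\varepsilon\sigma^2}{14N^5}\Big)^2,\qquad h=\frac{\eta\sigma^3}{36N^4}.$$

Then $1/h$ is an integer. For a stable profile, let $t_r$ be $g_r(y_r)$ rounded down to a multiple of $h$, and put $\tilde m_j=p_j+\sum_{r\in j}t_r$.

A *grid solution* consists of a plan, prices within the bounds and a profile. All prices and flows must be multiples of $h$, and all slacks must be at least $\sigma/2$. In addition, there must be numbers $\mu_k$ such that, for all $j\in J_k$,

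$$\tilde m_j\ge\mu_k,\qquad\text{and}\qquad\tilde m_j\le\mu_k+\eta\ \text{ if }x_j>0.\tag{4}$$

We may always take $\mu_k=\min_{j\in J_k}\tilde m_j$. The *value* of a grid solution is given by (1).

**Lemma 5.** *(i) If a feasible plan exists, some grid solution has value at least $\mathrm{OPT}-\varepsilon/2$. (ii) Every grid solution satisfies $U(\Pi,\boldsymbol p)\ge U_{\mathsf{OP}}(\Pi,\boldsymbol p,\boldsymbol x)-\varepsilon/2$.*

*Proof.* (i) Take a global SE and keep its plan. Round the prices down to the grid; they stay within the integer bounds. Round each flow up or down to the grid so that each follower's total is preserved. Zero flows remain zero.

There are at most $N^2$ offers, so each load moves by at most $N^2h\le\sigma/2$. By Corollary 3.1, all slacks remain at least $\sigma/2$. In this range, $g_r'\le16N/\sigma^3$. Hence $\tilde m_j$ differs from the original marginal cost by at most

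$$h+N(h+16N^3h/\sigma^3)\le18N^4h/\sigma^3=\eta/2.$$

Thus (3) implies (4). The value changes by at most $h\Lambda+N^3h+N^4h\le\eta\le\varepsilon/2$.

(ii) Let $\bar{\boldsymbol x}$ be a GNE for $(\Pi,\boldsymbol p)$, with loads $\bar y_r$. Since $0\le m_j(\boldsymbol x)-\tilde m_j\le Nh\le\eta$, condition (4) gives

$$G:=\sum_jm_j(\boldsymbol x)(x_j-\bar x_j)\le2\eta\Lambda\le2N^2\eta.$$

By (3), $\sum_jm_j(\bar{\boldsymbol x})(x_j-\bar x_j)\ge0$. Subtracting, we obtain

$$\sum_r\big(g_r(y_r)-g_r(\bar y_r)\big)(y_r-\bar y_r)\le2N^2\eta.$$

As $g_r'\ge2/N^3$, it follows that $|y_r-\bar y_r|\le N^3\sqrt\eta$ for every $r$. Finally, $g_r(y_r)\le4N/\sigma^2$, so

$$\begin{aligned}U_{\mathsf{OP}}(\Pi,\boldsymbol p,\boldsymbol x)-U(\Pi,\boldsymbol p)&=G-\sum_r\big(g_r(y_r)+\phi_r\big)(y_r-\bar y_r)\\&\le7N^5\sqrt\eta/\sigma^2=\varepsilon/2.\qquad\blacksquare\end{aligned}$$

In a grid solution, all prices, loads, capacity totals, $t$-lengths of segments and tails, and minima $\mu_k$ belong to

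$$\mathbb G=h\mathbb Z\cap[0,5N^2/\sigma^2].$$

This set has size $W=2^{O(\kappa^2)}(N/\varepsilon)^{O(1)}$.

**Lemma 6.** *In time $W^{O(\kappa)}$, one can find a grid solution of maximum value or determine that none exists.*

*Proof.* Guess values in $\mathbb G$ for each $\mu_k$. For each segment $S$, also guess its $t$-length $\ell_S$ and the total flow $z_S$ of the offers whose heads contain $S$. By Lemma 2, there are $W^{O(\kappa)}$ guesses.

A *local choice* at $v$ specifies $D_v$ and the offers with destination $v$, together with their routes, prices and flows. If $v\notin X$, it also specifies a *label*, consisting of two numbers $A_i(v),f_i(v)\in\mathbb G$ for each gate $i$. These stand for the $t$-length of $Q_i(v)$ and for the total flow of the offers whose tails begin with $Q_i(v)$.

A route is determined by a set of segments and a gate, so an offer has at most $2^{6\kappa+1}$ possible routes. Since $2^\kappa\le W$, each node has $W^{O(\kappa)}$ local choices.

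The guess and the local choice determine the load of the server at $v$. They also determine the load of each link $e$ entering $v$:

$$y_e=\sum_{S\ni e}z_S+\sum_{i:\ Q_i(v)\text{ ends with }e}f_i(v).$$

Hence they determine $t_v$, these $t_e$, and the contribution of $v$ and its incoming links to (1). We impose four tests.

1. The choice at $v$ respects the price bounds and has offers exactly when $D_v>0$. The server, if open, and the incoming links have slack at least $\sigma/2$. Each offer satisfies (4), with $\tilde m_j$ computed as $p_j+\sum_{S\in\mathrm{head}}\ell_S+A_i(v)+t_v$. Here $i$ is the gate of the offer's tail, and $A_i$ is read as 0 on $X$.
2. If $Q_i(v)$ ends with the link $(u,v)$, then $A_i(v)=A_i(u)+t_{(u,v)}$.
3. The number $f_i(v)$ equals the flow of the offers at $v$ with tail $Q_i(v)$, plus $f_i(u)$ for each $u$ in the same component whose tail $Q_i(u)$ ends with $(v,u)$.
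4. Summed over all nodes, the flows of follower $k$ give $\lambda^k$, and the capacities give at most $P$. For each segment $S$, the flows with $S$ in their head give $z_S$, and the numbers $t_e$ with $e\in S$ give $\ell_S$.

Every grid solution passes these tests with its true guess and labels. Conversely, suppose that the tests hold. Test 3 gives each $f_i(v)$ its intended meaning, by induction towards gate $i$. By test 4, the computed loads are then the true loads. Tests 2 and 4 now give the true lengths, and test 1 shows that we have a grid solution.

It remains to optimize over the local choices. Tests 2 and 3 couple only neighbors in the forest $\mathcal G-X$, and test 4 consists of $O(\kappa)$ sums of nonnegative terms. Root each tree of the forest. For each node $v$, keep a table of best values indexed by:

- the label of $v$;
- the partial sums for test 3 at $v$;
- the partial sums for test 4.

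Initialize the table with the local choices that pass test 1, and test 2 on any gate link entering $v$. Merge the completed tables of the children one at a time, adding values and partial sums. Discard entries whose sums leave $\mathbb G$.

When a child is merged, its label and its parent's label are both known. So we can check test 2 between them and complete test 3 at the child. At a root, test 3 is checked after the last merge. Finally, merge the trees and the nodes of $X$, keeping only the sums for test 4, and check that test.

Each table has $W^{O(\kappa)}$ entries, and each of the at most $N$ merges examines all pairs of entries. Back pointers recover the solution. ∎

**Algorithm 1** *Global Planning and Pricing*

```
1: Compute X, the segments and the grid;
2: For every guess (μ, ℓ, z), run the dynamic program of Lemma 6;
3: If no grid solution is found, report infeasibility;
4: Otherwise return a best grid solution (Π, p, x) and its value Û.
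```

**Theorem 1.** *For every instance of Section IV and every $\varepsilon\in(0,1]$, Algorithm 1 runs in time*

$$2^{O(\kappa^3)}(N/\varepsilon)^{O(\kappa)}.$$

*It reports infeasibility exactly when no feasible plan exists. Otherwise, it returns a feasible plan, prices within the bounds and a number $\hat U$ with $|\hat U-\mathrm{OPT}|\le\varepsilon/2$, such that every resulting GNE gives the leader at least $\mathrm{OPT}-\varepsilon$.*

*The parallel dynamics of Section VII-A, started at the returned profile, attain this equilibrium profit in the limit. As $\varepsilon\to0$, every limit point of the returned strategies is the leader strategy of a global SE.*

*Proof.* Lemma 6 gives the running time. The plan of a grid solution is feasible, and by Lemma 5(i) a grid solution exists whenever a feasible plan does. Lemma 5 also gives

$$\mathrm{OPT}-\varepsilon/2\le\hat U\le U(\Pi,\boldsymbol p)+\varepsilon/2\le\mathrm{OPT}+\varepsilon/2.$$

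The last two claims follow from Lemma 4 and from the compactness in Lemma 1. ∎

### C. Complexity Analysis

We reduce from the following partition problem. Given positive integers $a_1,\dots,a_n$ with sum $\kappa T$, where $\kappa\ge2$ and $T$ are integers, split them into κ parts of sum $T$. We write $a(I)=\sum_{i\in I}a_i$. This problem is strongly NP-hard, and it is NP-hard for κ = 2 with binary data [15].

Bringmann et al. [14, Theorem 1.1] prove that, under ETH, packing $n$ items into κ bins of capacity $T$ cannot be decided in time $2^{o(n)}T^{o(\kappa)}$. Adding at most $\kappa T$ unit items turns packing into partitioning. Hence, under ETH, the partition problem has no $f(\kappa)(n\kappa T)^{o(\kappa)}$ algorithm.

**Theorem 2.** *Consider distinguishing $\mathrm{OPT}\ge1$ from $\mathrm{OPT}\le-1$ on instances that have a feasible plan. This problem is strongly NP-hard, is NP-hard for $\kappa=2$ with binary data, and has no $f(\kappa)N^{o(\kappa)}$ algorithm under ETH. All three statements hold in each of the following classes:*

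*(a) one request, on a network of treewidth two;*

*(b) star networks, with the same price bounds for all offers.*

*Proof.* In both reductions, the parameter of the game equals the number κ of parts, and $N\le(n\kappa T)^{O(1)}$. There is one capacity level $L$, and the budget is $|\mathcal V|L$. Cost factors that are not specified are zero.

*(a)* Put $M=n+1$. One request of rate $\lambda=M\kappa T$ enters at $s$, and $L=\lambda+1$. For $k=1,\dots,\kappa$, create links $(s,u_k)$ and $(u_k,o)$ of bandwidth $MT+1$. For each item $i$, create a link $(o,v_i)$ of bandwidth $Ma_i+1$. This network has treewidth two and $c=\kappa-1$. Fix all prices and latency weights at 1, and set $\theta_v=1$ at every node other than the $v_i$.

Opening $s$ alone is feasible. Any plan that opens a node other than the $v_i$ earns at most $\lambda-L=-1$. A feasible plan that opens only nodes $v_i$ earns $\lambda\ge1$. A partition gives such a plan: send $Ma_i$ to $v_i$ through the node $u_k$ of its part.

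Conversely, take a stable profile of such a plan. Any set $I$ of items receives at least

$$\lambda-\sum_{i\notin I}(Ma_i+1)\ge Ma(I)-n.$$

In particular, every item receives traffic. If $I$ is the set of items routed through $u_k$, then $Ma(I)-n<MT+1$, so $a(I)\le T$. These sets form the required partition.

*(b)* Put $Z=\kappa(\kappa+1)/2$, $M=Z+1$ and $L=M\kappa T+2Z$. The star has center $o$ and is built as follows.

- Follower $k\in\{1,\dots,\kappa\}$ enters at a leaf $s^k$ with rate $\lambda^k=L+MT-k$.
- The link $(s^k,o)$ has bandwidth $L$ and cost factor $\kappa-k$.
- Each item $i$ has a leaf $v_i$ and a link $(o,v_i)$ of bandwidth $Ma_i$.
- Prices lie in $[1,\kappa]$. The weights are $w_l=1$ and $w_p=(32n\kappa^2Z^2)^2$.
- With $U_0=\kappa\Lambda-MT\sum_k(\kappa-k)\ge1$, set $\theta_o=(\kappa\Lambda+1)/L$ and $\theta_{s^1}=(U_0-\frac14)/L$.

Offering $s^k$ and $o$ to each follower $k$ is feasible. However, every plan that opens $o$ earns at most $-1$. Consider, then, a GNE of a plan in which $o$ is closed.

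Let $L-\zeta_k$ be the traffic served at $s^k$, and let $Ma_i-\nu_i$ be the traffic served at $v_i$. The numbers $\zeta_k$ and $\nu_i$ are positive and have total $Z$. Therefore every leaf serves some traffic, and each server $v_i$ has slack at least $2Z$. Only follower $k$ can reach $s^k$, so the link $(s^k,o)$ carries $MT+\zeta_k-k>0$ and has slack at least 1. It follows that

$$U_{\mathsf{OP}}\le\tfrac14-\sum_k(\kappa-k)(\zeta_k-k),\tag{5}$$

with equality when all prices equal κ.

Join follower $k$ to item $i$ if $k$ sends traffic to $v_i$. This bipartite graph has no isolated vertex. For a component with follower set $\mathcal K'$ and item set $I$, conservation of flow gives

$$\sum_{k\in\mathcal K'}\zeta_k+\sum_{i\in I}\nu_i-\sum_{k\in\mathcal K'}k=M\big(a(I)-|\mathcal K'|T\big).\tag{6}$$

The left side has absolute value less than $M$, so both sides are zero.

Let $\psi_i=\nu_i^{-2}+g_{v_i}(y_{v_i})$. If $k$ is joined to $i$, then $k$ uses both $s^k$ and $v_i$. The two prices differ by at most $\kappa-1$, and the link $(s^k,o)$ has marginal cost at most 1. So (3) gives $|w_p/\zeta_k^2-\psi_i|\le\kappa$. This has two consequences.

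First, $|w_p/\zeta_k^2-w_p/\zeta_{k'}^2|\le2\kappa^2$ for $k,k'\in\mathcal K'$. Since $\zeta_k,\zeta_{k'}\le Z$, we obtain

$$|\zeta_k-\zeta_{k'}|\le\kappa^2Z^3/w_p\le1/(16\kappa^2).$$

Second,

$$\nu_i^{-2}\ge\frac{w_p}{Z^2}-\kappa-\frac{w_p}{4Z^2}\ge\frac{w_p}{4Z^2},$$

so $\nu_i\le1/(16n\kappa^2)$.

Let $\bar k$ be the mean index of the followers in the component of $k$. These two bounds and (6) give $|\zeta_k-\bar k|\le1/(8\kappa^2)$. The sum in (5) is therefore within $1/8$ of

$$\sum_k(\kappa-k)(\bar k-k)=\sum_k(\bar k-k)^2.$$

This quantity is zero if every component has one follower, and it is at least $1/2$ otherwise.

If there is no partition, then by (6) some component has at least two followers. The profit is then at most $-1/8$.

If $I_1,\dots,I_\kappa$ is a partition, offer to follower $k$ the node $s^k$ and the nodes of $I_k$, all at price κ. Taking $\zeta_k=k/2$ and $\nu_i=k/(2|I_k|)$ for $i\in I_k$ shows that this plan is feasible. At its GNE, every component has one follower, so the profit is at least $1/8$.

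Finally, multiply all price bounds, cost factors and weights by $8L$. The data become integers, the equilibrium flows are unchanged, and profits are multiplied by $8L$. ∎

Algorithm 1 with ε = 1 decides the problem of Theorem 2. Under ETH, the exponent of $N$ in Theorem 1 is therefore optimal up to a constant factor.

## VIII. Numerical Example

The method of [1, Section VII-B] sets prices to their upper bounds. The following instance shows that no method that does so can meet the guarantee of Theorem 1.

Take two nodes $s$ and $v$, joined by one link $(s,v)$, with one request entering at $s$. The rate, the bandwidth and the only capacity level all equal 4. Let $P=8$, $\theta=0$, $\phi=16$ and $w_p=w_l=1$, and let prices lie in $[1,6]$. Every feasible plan offers both nodes. The traffic $x\in(0,4)$ sent to $v$ satisfies

$$p_s+\frac1{x^2}=p_v+\frac2{(4-x)^2}.$$

At $p_s=p_v=6$, we get $x=4/(1+\sqrt2)$, and the profit is $24-16x\approx-2.51$. At $p_s=5$ and $p_v=6$, the equation forces $x<1$, and the profit is $20-15x>5$. The discount keeps traffic off the expensive link and turns a loss into a gain.

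## IX. Conclusion

We showed that the global Stackelberg profit in the game of [1] can be approximated to any additive accuracy, with exact feasibility and against exact follower equilibria. The time is pseudo-polynomial when the numbers of requests and independent cycles are fixed. Under ETH, the exponent of $N$ must grow linearly with each of these numbers.

The result is a complexity guarantee, and the grid is too fine for direct practical use. We do not know whether the factor $2^{O(\kappa^3)}$ or the dependence on ε can be reduced.
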